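# Distributed Matrix Tiling on Arbitrary Hypergraphs with Random Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiling the matrices of a distributed program can be modeled as labeling a $k$-uniform hypergraph with $\tau$ labels. Each edge lists $s$ preferred labelings and pays its Hamming distance to that list. Banerjee, Ding and Reeser gave an approximation ratio of about $(1-1/\tau)^{1-ks}$ when the lists are random and the hypergraph is both random and sufficiently dense. We remove these two assumptions on the hypergraph for a wide range of $s$. For $s\le\tau$ we obtain ratio $8$ on every hypergraph, whatever $k$ and $\tau$ are. We obtain a bounded ratio on every hypergraph for $s\le\lfloor 2\tau/3\rfloor\tau^{k-1}$, and on random hypergraphs of every density for $s\le(\tau-1)\tau^{k-1}$. For $k=\tau=2$ we cover all $s$. In particular, Min 2CNF Deletion with random signs has a constant-factor approximation on every graph.

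## 1 Introduction

Machine learning and scientific computing often work with matrices that must be spread over many nodes. Each matrix is stored according to some tiling, such as rows, columns or blocks. An operation runs best when its matrices have certain combinations of tilings, and any other combination forces data to move. Since a matrix may take part in several operations, these preferences compete.

Banerjee, Ding and Reeser [3] formulated this as a hypergraph labeling problem. Their main result on it (Theorem 6 of [3]) says that a random labeling has a bounded approximation ratio on random instances. The instance must have a large constant number of operations per matrix. In that regime all labelings cost about the same.

Programs, however, need not be dense or random. In a sparse program the optimum can be zero, or far smaller than the number of operations, and then a random labeling has no bounded ratio. In this work we let an adversary choose the program and keep only the preferences random.

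### 1.1 Problem Formulation

#### 1.1.1 Expressions and Feasible Tilings

Let $H=(V,E)$ be a $k$-uniform hypergraph with $k\ge2$, $|V|=n\ge2$ and $|E|=m$. Repeated edges are allowed. Vertices stand for matrices and edges for expressions. There are $\tau\ge2$ tiling types, which we call labels. Each edge $e$ has a list $L(e)\subset[\tau]^e$ of $s$ feasible labelings, where $1\le s<\tau^k$.

#### 1.1.2 Cost Model

The cost of a labeling $X\in[\tau]^V$ is
$$C(X)=\sum_{e\in E}\ \min_{l\in L(e)}\big|\{v\in e: X[v]\ne l[v]\}\big|.$$
We write $C^*$ for the minimum cost. A labeling has *ratio* $\rho$ if $C(X)\le\rho\,C^*$. So a labeling of finite ratio must have cost zero whenever $C^*=0$.

#### 1.1.3 Random Instances

As in [3], the lists are independent and each is a uniformly random $s$-subset of $[\tau]^e$. In [3] the hypergraph is $H_{n,m,k}$, whose edge set is a uniformly random set of $m$ distinct $k$-subsets of $V$. We call $H$ *arbitrary* if it is any hypergraph fixed before the lists are drawn.

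The table gives our results. Each is achieved by a deterministic polynomial-time algorithm and holds with probability tending to $1$ as $n\to\infty$. None assumes anything about $m$.

| Hypergraph | List size | Ratio | Result |
|---|---|---|---|
| arbitrary | $s\le\tau$ | $8$ | Theorem 3 |
| arbitrary | $s\le\lfloor2\tau/3\rfloor\tau^{k-1}$ | depends only on $k,\tau$ | Theorem 7 |
| $H_{n,m,k}$ | $s\le(\tau-1)\tau^{k-1}$ | depends only on $k,\tau$ | Theorem 9 |
| arbitrary, $k=\tau=2$ | all $s$ | absolute constant | Theorem 13 |

In the first row $k$ and $\tau$ may grow with $n$. In the others they are fixed. With two or three tiling types, the ranges in the second and third rows coincide.

Throughout, $g(x)=-x\ln x-(1-x)\ln(1-x)$. We use the standard bound $\binom Nt\le e^{Ng(x)}$ for $t\le xN$ and $x\le1/2$.

## 2 Related Work

Our model is that of [3]. For $m\gg n$, a union bound already improves the ratio of [3] to $1+O(\sqrt{n/m})$; see [7] and [11, Remark 2.6]. We record this as Lemma 8 and do not claim it as new. For Boolean constraints, the second-order term is studied in [11] and message passing algorithms are given in [5]. These results need $m/n$ to be large. Arbitrary hypergraphs with random signs appear in work on refuting smoothed formulas [8, 10], again at high density.

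In the worst case, $k=\tau=2$ already contains Min UnCut ($s=2$) and Min 2CNF Deletion ($s=3$). Both have $O(\sqrt{\log n})$-approximations [2]. A recent preprint [14] shows that Min UnCut is NP-hard to approximate within any constant, and this carries over to Min 2CNF Deletion. So some randomness in the lists is needed for a constant ratio.

Several of our tools have predecessors.

- Scott and Sorkin [15] solve sparse random instances exactly by exploiting their small number of independent cycles.
- Gishboliner, Krivelevich and Kronenberg [9, Lemma 3.1] bound the distance to bipartiteness of a randomly subdivided multigraph by a counting argument. Lemma 2 extends that argument from parity constraints to lists.
- Conflicts at a single vertex are the flawed variables of Achlioptas et al. [1].
- Kim [13] analyzes the core and kernel of a random 2-SAT formula, and Lemma 10 is an analogue of his uniformity theorem. The same reductions are used in [16] to study the optimum in the critical window.
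- The dumbbells of Section 5 are special cases of the bicycles of Chvátal and Reed [6].

The analyses in [13, 16] use the randomness of the underlying graph. Our main technical step, Lemma 12, is a lower bound that holds for every kernel and uses only the randomness of its signs.

## 3 A Spanning Tree Algorithm

The *incidence graph* $\Gamma$ has node set $V\cup E$ and a *link* $(v,e)$ whenever $v\in e$. Given a labeling $X$ and a choice of $l_e\in L(e)$ for every edge, call the link $(v,e)$ *broken* if $X[v]\ne l_e[v]$. Then $C^*$ is the minimum number of broken links. Different components of $\Gamma$ can be optimized separately.

The *excess* of a subgraph of $\Gamma$ is its number of links minus its number of nodes. A spanning tree of a component of excess $b$ omits exactly $b+1$ links.

**Algorithm 1: tree-solver, with threshold $\theta$.** For each component of $\Gamma$, of excess $b$:

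1. Choose a spanning tree $T$, and let $D$ be the set of omitted links.
2. If $b\le\theta$, try every labeling of the vertices incident to $D$. For each one, minimize the total number of broken links by dynamic programming on $T$. Keep the best result.
3. If $b>\theta$, ignore $D$ and minimize the number of broken links of $T$ by dynamic programming.

**Lemma 1.** *On a component of excess $b$, the output of Algorithm 1 is optimal if $b\le\theta$. In all cases its cost exceeds the optimum by at most $b+1$.*

*Proof.* The state of a node is a label (for a vertex) or a list member (for an edge). Whether a link is broken depends only on the states of its two ends, so dynamic programming on a tree is exact.

In step 2 the vertex end of each link of $D$ is fixed. Its cost is then a function of the state of its edge end, and can be charged to that node. So step 2 finds the optimum. In step 3 the minimum over $T$ is at most the optimum, and restoring $D$ adds at most $b+1$. ∎

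It remains to show that the optimum is at least proportional to the excess.

**Lemma 2.** *Let $s\le\tau$. Let $\Gamma'$ be a union of components of $\Gamma$, each of positive excess, with total excess $b$. The probability that the optimum on $\Gamma'$ is at most $b/7$ is at most $\tau^{-b/40}$.*

*Proof.* Repeatedly delete nodes of degree one from $\Gamma'$. The resulting graph $\Gamma_0$ has excess $b$ and minimum degree at least two. Every component of $\Gamma_0$ contains a *branch node*, that is, a node of degree at least three.

The links of $\Gamma_0$ split into *threads*. These are paths, possibly closed, whose ends are branch nodes and whose inner nodes have degree two. If there are $N$ branch nodes and $M$ threads, then $M-N=b$ and $2M\ge3N$. Hence $b<M\le3b$.

Put $t=\lfloor b/7\rfloor$. If the optimum is at most $t$, then some $t$ threads contain all the broken links that an optimal solution has in $\Gamma_0$. Fix a set of $t$ threads and delete their links and inner nodes. This leaves a graph $\Gamma_1$ with $n_1$ vertex nodes, $m_1$ edge nodes and $i_1$ links, where $i_1-n_1-m_1=b-t$.

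Order each list uniformly at random. The member at any given position of $L(e)$ is then uniform on $[\tau]^e$, independently for different edges. Fix a label for each vertex node of $\Gamma_1$ and a position for each edge node. With probability exactly $\tau^{-i_1}$, no link of $\Gamma_1$ is broken. So the probability that some choice leaves all of $\Gamma_1$ unbroken is at most
$$\tau^{n_1}s^{m_1}\tau^{-i_1}\le\tau^{t-b}\le\tau^{-6b/7}.$$

Since $3g(1/21)<0.575<0.83\ln2$, the number of choices of threads is at most
$$\binom{3b}{t}\le e^{3b\,g(1/21)}\le\tau^{0.83b}.$$
The lemma follows because $6/7-0.83>1/40$. ∎

**Theorem 3.** *Let $H$ be arbitrary and $s\le\tau$. With probability at least $1-1/n$, Algorithm 1 with $\theta=80\log_\tau n$ has ratio $8$.*

*Proof.* Components of excess at most $\theta$ are solved exactly. Consider a component of excess $b>\theta$. By Lemma 2, its optimum exceeds $b/7$ except with probability at most $n^{-2}$. The optimum is an integer, so it is then at least $(b+1)/7$. By Lemma 1, the output costs at most eight times the optimum on this component. There are at most $n$ components, and a union bound finishes the proof. ∎

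The proof uses only that the lists are independent, have at most $\tau$ members, and have uniformly distributed members. It therefore also covers edges of unequal sizes. It covers adversarial lists of size at most $\tau$ as well, provided an independent uniformly random permutation of the labels is then applied at each link.

### 3.1 Running Time Analysis

One pass of dynamic programming spends $O(\tau s)$ time per link, and step 2 makes at most $\tau^{\theta+1}$ passes. The total time is $O(\tau^{\theta+2}s(n+km))$. For the threshold in Theorem 3 this is polynomial in $n,m,k,\tau$, with an absolute exponent. A much smaller threshold loses very little.

**Corollary 4.** *Let $H$ be arbitrary, $s\le\tau$ and $\theta\ge1$. Algorithm 1 has ratio $8+7/\theta$ with probability at least $1-\tau^{-\theta/40}$. For fixed $k$ and $\tau$, it thus achieves ratio $8+o(1)$ with probability $1-o(1)$ in time $(n+m)(\log n)^{O(1)}$.*

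*Proof.* If no component has excess above $\theta$, the output is optimal. Otherwise let $b>\theta$ be the total excess of such components. There are at most $b/\theta$ of them, so the output costs at most $C^*+b+b/\theta$. Lemma 2, applied to their union, gives $C^*>b/7$ with the stated probability. For the last claim take $\theta=\ln\ln n$. ∎

## 4 Local Conflicts and Longer Lists

For $s>\tau$ the count in Lemma 2 fails on long threads. In this section we bound the optimum using small groups of edges. We call a group *conflicting* if some choice of lists of size $s$ gives every labeling a positive cost on the group. We use the following observation.

$(*)$ If $s\le(\tau-j)\tau^{k-1}$, then for any $v\in e$ and any $j$ labels, some list for $e$ avoids all of these labels at $v$.

A *trap* is a group of one of two kinds:

1. three edges through a common vertex;
2. an edge $e$ and three other edges $f_1,f_2,f_3$, with distinct vertices $v_i\in e\cap f_i$.

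**Algorithm 2: trap-solver, with threshold $\theta$.**

1. Greedily remove traps from $H$ until none remains. Let $p$ be the number removed.
2. If $p\le\theta$, try every labeling of the vertices of the removed edges. Extend each one optimally over the remaining edges, and return the best result.
3. If $p>\theta$, return a labeling that is optimal for the remaining edges.

**Lemma 5.** *For fixed $k$ and $\tau$, Algorithm 2 runs in time $\tau^{4k\theta}(n+m)^{O(1)}$. Its output is optimal if $p\le\theta$, and always costs at most $C^*+4kp$.*

*Proof.* After step 1, every vertex lies in at most two remaining edges. If a remaining edge met three others, it would meet them at distinct vertices and form a trap. So the intersection graph of the remaining edges consists of paths and cycles.

Take the state of an edge to be a labeling of its $k$ vertices, and require intersecting edges to agree. Dynamic programming solves this exactly on paths and cycles, even with some labels fixed in advance. At most $4p$ edges were removed. They cover at most $4kp$ vertices and cost at most $4kp$ in total. All three claims follow. ∎

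**Lemma 6.** *Let $H$ contain $p$ pairwise edge-disjoint conflicting groups, each of at most $q$ edges. Put $\pi_q=2^{-q\tau^k}$. Then $C^*\ge\pi_qp/2$ with probability at least $1-e^{-\pi_qp/8}$.*

*Proof.* An edge has at most $2^{\tau^k}$ possible lists. So each group independently receives lists that force a positive cost with probability at least $\pi_q$. The number of groups for which this happens is a lower bound on $C^*$. Apply the Chernoff bound. ∎

**Theorem 7.** *Fix $k$ and $\tau$, and let $s\le\lfloor2\tau/3\rfloor\tau^{k-1}$. Let $H$ be arbitrary. Algorithm 2 with $\theta=8\pi_4^{-1}\ln n$ runs in polynomial time and has ratio $1+8k/\pi_4$ with probability at least $1-1/n$.*

*Proof.* Put $j=\lceil\tau/3\rceil$, so that $(*)$ applies. We first show that every trap is conflicting.

For a trap of the first kind, cover $[\tau]$ by three sets of $j$ labels. Let the three lists avoid these three sets at the common vertex.

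For a trap of the second kind, let $L(f_i)$ avoid the labels $1,\dots,j$ at $v_i$. Let $L(e)$ avoid all tuples whose labels at $v_1,v_2,v_3$ all exceed $j$. Such tuples form a fraction at most $(2/3)^3<1/3$ of all tuples, so at least $s$ others are available. A labeling of cost zero on $f_1,f_2,f_3$ then has positive cost on $e$.

The traps removed in step 1 do not depend on the lists. If $p\le\theta$, the output is optimal. Otherwise Lemma 6 gives $C^*\ge\pi_4p/2$ with probability at least $1-1/n$, and Lemma 5 gives the ratio. ∎

### 4.1 Random Hypergraphs of Any Density

On the random hypergraphs of [3] we can allow longer lists. Let $\mu$ be the expected cost of one edge under a fixed labeling. By symmetry it does not depend on the labeling, and $\mu\ge1-s/\tau^k\ge\tau^{-k}$. The next lemma is the known bound for dense instances.

**Lemma 8.** *Let $H$ and $s$ be arbitrary, and suppose that $\varepsilon=(k/\mu)\sqrt{n\ln\tau/m}\le1/2$. With probability at least $1-2\tau^{-n}$, every labeling has ratio $1+4\varepsilon$.*

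*Proof.* For fixed $X$, the cost $C(X)$ is a sum of $m$ independent variables in $[0,k]$, each of mean $\mu$. Hoeffding's inequality gives
$$\Pr\big[|C(X)-\mu m|\ge\varepsilon\mu m\big]\le2\tau^{-2n}.$$
Take a union bound over the $\tau^n$ labelings, and use $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$. ∎

We also need a standard fact [12]. If $c<1/(k(k-1))$ is fixed and $m=\lfloor cn\rfloor$, then with probability $1-o(1)$ every component of $H_{n,m,k}$ is a hypertree or unicyclic. In our terms, every component has excess at most $0$.

**Theorem 9.** *Fix $k$ and $\tau$, and let $s\le(\tau-1)\tau^{k-1}$. There is $\rho=\rho(k,\tau)$ such that, for every sequence $m=m(n)$, Algorithm 1 with $\theta=0$ has ratio $\rho$ on $H_{n,m,k}$ with probability $1-o(1)$.*

*Proof.* Couple the hypergraphs for all $m$ by adding edges in a random order. Put $m_0=\lfloor n/k^2\rfloor$ and $\kappa=4k^2\tau^{2k}\ln\tau$.

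If $m\le m_0$, the fact above, applied at $m_0$, shows that with probability $1-o(1)$ all components have excess at most $0$. The output is then optimal. If $m\ge\kappa n$, Lemma 8 gives ratio $3$.

Now let $m_0<m<\kappa n$. In $H_{n,m_0,k}$, the degrees of two fixed vertices converge jointly to independent Poisson variables of mean $1/k$. By Chebyshev's inequality there is $a=a(k,\tau)>0$ such that, with probability $1-o(1)$, at least $an$ vertices have degree at least $\tau$. This remains true in $H_{n,m,k}$.

Call $\tau$ edges through a common vertex a *star*. A star is conflicting, since by $(*)$ its $i$-th edge can avoid label $i$ at the center. Take a maximal family of $p$ edge-disjoint stars. By maximality, every vertex of degree at least $\tau$ lies in one of their $\tau p$ edges. Hence $p\ge an/(k\tau)$.

Lemma 6 gives $C^*\ge\pi_\tau an/(2k\tau)$ with probability $1-o(1)$. Every labeling costs at most $k\kappa n$, so the ratio is bounded in terms of $k$ and $\tau$. ∎

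## 5 A Signed Half-Edge Model for Two Tilings

Let $k=\tau=2$. Theorem 3 covers $s\le2$, so in this section $s=3$. Each edge has one infeasible pair of labels. It costs $1$ if its ends take that pair, and $0$ otherwise.

Split every edge into two *half-edges*. The *sign* of the half-edge at $v$ is the entry at $v$ of the infeasible pair. The signs are independent and uniform in $\{1,2\}$. Under a labeling $X$, a half-edge at $v$ is *false* if $X[v]$ equals its sign, and *true* otherwise. An edge is *violated* when both of its halves are false. This is Min 2CNF Deletion with random signs.

Neither earlier lower bound applies here. Trees never conflict, so a graph of large girth has no small conflicting groups. Also, a cubic graph whose edges are subdivided enough times has large excess but typically has optimum zero. We will see that the excess becomes the right measure after a reduction that depends on the signs.

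Call a vertex *pure* if it has at least one half-edge and all of its half-edges have the same sign.

**Algorithm 3: core-solver, with threshold $\theta$.**

1. While there is a pure vertex, give it the label that makes its half-edges true, and delete it together with its edges.
2. Call the remaining edges the *core*. Run Algorithm 1 on the core with threshold $\theta$.
3. Label any other vertices arbitrarily.

The deleted edges are never violated by the output. Hence $C^*$ equals the optimum of the core, and the output pays only on the core.

A pattern of signs at a vertex is *mixed* if it uses both signs. An edge set is *mixed* if it induces a mixed pattern at every vertex that it touches.

**Lemma 10.** *Condition on the core being the edge set $Q$. The patterns induced by $Q$ at its vertices are then independent, and each is uniform among the mixed patterns.*

*Proof.* Step 1 never deletes an edge of a mixed set, because the first such deletion would require a pure vertex with both signs. The core is itself mixed. So it is the largest mixed set, whatever the order of deletions.

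Suppose some signs have core $Q$. Change the signs on $Q$ in any way that keeps $Q$ mixed. No deleted vertex touches $Q$, so the same sequence of deletions is still valid and still ends at $Q$.

The event that the core is $Q$ is therefore the intersection of two events. One depends only on the signs outside $Q$. The other says that $Q$ is mixed. The lemma follows. ∎

Consider a component of the core with excess $b\ge1$. For a graph, the excess equals the number of edges minus the number of vertices. The component has minimum degree at least two, so it splits into threads as in Lemma 2.

At each inner vertex of a thread the two signs differ, so exactly one of the two half-edges is true. A thread of $t$ edges thus has only $t-1$ true half-edges at inner vertices. This gives:

$(**)$ If both end half-edges of a thread are false, then some edge of the thread is violated.

Replace each thread by a single edge, keeping its two end half-edges and their signs. We obtain a connected multigraph $K$ of minimum degree at least three, with at least $b+1$ edges. Loops and parallel edges may occur. By $(**)$, the optimum of $K$ is at most that of the component.

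A *random kernel* is any fixed multigraph of minimum degree at least three whose vertices carry independent uniformly random mixed patterns. By Lemma 10, $K$ is a random kernel once we condition on the core. Write $d_v$ for the degree of $v$, and put $\operatorname{vol}(W)=\sum_{v\in W}d_v$.

### 5.1 A Randomized Exploration

We follow the consequences of declaring some half-edges true, as in unit propagation. However, we follow only a random part of these consequences. This leaves the status of the other half-edges uncertain.

Fix a set $F$ of edges and a set $R$ of *roots*. At each root $v$, fix a half-edge $a_v$, called its *entry*. The exploration builds a vertex set $W$, starting with the roots.

- When $v$ joins $W$ with entry $a_v$, let $\Phi_v$ be the set of half-edges at $v$ whose sign differs from that of $a_v$. Draw $A_v$ uniformly from the nonempty subsets of $\Phi_v$. Its members are called *active*. Note that an entry is never active.
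- Process each active half-edge $h$ once, in an order given by a fixed rule, skipping those on edges of $F$. Let $h'$ be the other half of its edge, and let $u$ be the vertex of $h'$. If $u\notin W$, add $u$ to $W$ with entry $h'$. Otherwise call $h'$ *hit*.

**Lemma 11.** *There is an absolute constant $\gamma>0$ with the following property. Suppose that every run of the exploration, for every choice of root entries, ends with $\operatorname{vol}(W)\ge w$. Then*
$$\Pr[\text{some labeling violates no edge outside }F]\le\Big(\prod_{v\in R}d_v\Big)\Big(\frac43\Big)^{2|F|}e^{-\gamma w}.$$

*Proof.* Under any labeling, every root has a true half-edge, because its pattern is mixed. By a union bound we may fix the root entries. It then suffices to bound the probability of the event $\mathcal E$ that some labeling makes all root entries true and violates no edge outside $F$.

*Step 1: on $\mathcal E$, no hit half-edge lies in a set $\Phi_v$.* Take a labeling that witnesses $\mathcal E$. If $a_v$ is true, then all members of $\Phi_v$ are false. If a processed half-edge is false, then the other half of its edge is true. By induction, all entries and all hit half-edges are true, while all members of all sets $\Phi_v$ are false.

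*Step 2: there are many hits.* Put $Y=\sum_{v\in W}(|A_v|-1)$. There are $|W|+Y$ active half-edges. At most $2|F|$ of them are skipped, and exactly $|W|-|R|$ of them add a vertex. So at least $Y+|R|-2|F|$ distinct half-edges are hit.

The entry of a non-root is never hit, since the other half of its edge was processed only once, when that vertex was added. Hence at least $Y-2|F|$ hit half-edges are not entries.

*Step 3: each such hit is likely to lie in a set $\Phi_v$.* When $v$ joins $W$, its signs are independent of the past. So $\Phi_v$ is uniform among the nonempty subsets of the $d_v-1$ half-edges other than $a_v$.

The course of the exploration depends only on the sets $A_v$. Condition on all of them. The sets $\Phi_v$ for $v\in W$ are then independent, and
$$\Pr[\Phi_v=S]\ \propto\ \frac1{2^{|S|}-1}\qquad\text{for } S\supseteq A_v,\ a_v\notin S.$$
Adding one element to a nonempty set $S$ multiplies this weight by at least $1/3$. So every half-edge at $v$ other than $a_v$ belongs to $\Phi_v$ with probability at least $1/4$, even given the membership of all the others. (Active half-edges belong to $\Phi_v$ surely.) Together with Steps 1 and 2, this gives
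$$\Pr[\mathcal E]\le(4/3)^{2|F|}\ \mathbb E\big[(3/4)^Y\big].$$

*Step 4: bounding the expectation.* Let $\psi(d)$ be the mean of $(3/4)^{|A_v|-1}$ for a newly added vertex of degree $d$. For $d\ge3$ we have $\psi(d)<1$, because $|A_v|\ge2$ has positive probability. Given $|\Phi_v|=f$, the mean is
$$\frac43\cdot\frac{(7/4)^f-1}{2^f-1}\le\frac43\Big(\frac78\Big)^f.$$
Averaging over $\Phi_v$ gives $\psi(d)\le\frac83(15/16)^{d-1}$. These two facts yield a constant $\gamma>0$ with $\psi(d)\le e^{-\gamma d}$ for all $d\ge3$.

Multiply the factors $(3/4)^{|A_v|-1}e^{\gamma d_v}$ in the order in which the vertices join $W$. The partial products form a supermartingale with a bounded number of steps. Thus $\mathbb E[(3/4)^Ye^{\gamma\operatorname{vol}(W)}]\le1$, and so $\mathbb E[(3/4)^Y]\le e^{-\gamma w}$. ∎

### 5.2 A Lower Bound for Every Kernel

To use Lemma 11 we need roots whose exploration is large compared with the cost of guessing their entries. Vertices of high degree work, and so do vertices far from all short cycles. If both kinds are scarce, we find many small conflicts directly.

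**Lemma 12.** *There are absolute constants $c>0$ and $M_0$ such that the following holds for every connected random kernel $K$ with $M\ge M_0$ edges. With probability at least $1-e^{-cM}$, every labeling violates more than $cM$ edges.*

*Proof.* Choose an integer $r\ge3$ such that $d\le e^{\gamma d/2}$ for all $d\ge r$. Put
$$\sigma=3r+1,\qquad \eta=\tfrac12r^{-\sigma-1},\qquad M_0=r^{\sigma+2}.$$
Call a vertex *heavy* if its degree exceeds $r$, and *light* otherwise. Balls are taken as induced subgraphs. Loops and pairs of parallel edges count as cycles.

*Case 1: the heavy vertices have volume at least $\eta M$.* Let $R$ be the set of heavy vertices. Lemma 11 applies with $w=\operatorname{vol}(R)$, and $\prod_{v\in R}d_v\le e^{\gamma w/2}$. For every $F$ we obtain
$$\Pr[\text{some labeling violates no edge outside }F]\le(4/3)^{2|F|}e^{-\gamma\eta M/2}.\tag{1}$$

Suppose from now on that Case 1 fails. The light vertices have volume at least $M$, so there are at least $M/r$ of them.

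A light vertex within distance $\sigma$ of a heavy vertex is the end of a path of length at most $\sigma$ that starts at a heavy vertex and continues through light ones. There are at most $\eta Mr^\sigma=M/(2r)$ such paths. So at least $M/(2r)$ vertices are centers of balls of radius $\sigma$ that contain only light vertices.

If two of these balls meet, their centers are joined by a path of at most $2\sigma$ edges through light vertices. So each ball meets at most $r^{2\sigma+1}$ of the balls, itself included. We can therefore greedily select
$$J\ge M/(2r^{2\sigma+2})$$
pairwise disjoint ones. Each has volume at most $r^{\sigma+2}<2M$, so none is all of $K$.

Consider a selected ball with center $v$. Since $K$ is connected, some vertex $u$ is at distance exactly $2r+1$ from $v$. The balls of radius $r$ around $u$ and $v$ are disjoint and lie inside the selected ball. There are two possibilities:

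- One of the two smaller balls is a tree.
- Both contain a cycle. Then the selected ball contains a *dumbbell*: two vertex-disjoint cycles and a path that meets each cycle only at one of its ends.

*Case 2: at least $J/2$ selected balls contain a dumbbell.* Let $x$ and $y$ be the ends of the path of a dumbbell. Consider the following signs. At $x$ and at $y$, the two cycle half-edges have sign $1$ and the path half-edge has sign $2$. At every other vertex of the dumbbell, its two half-edges have opposite signs.

The argument for $(**)$ now applies to both cycles and to the path. If $x$ or $y$ has label $1$, an edge of its cycle is violated. If both have label $2$, an edge of the path is violated. So every labeling violates an edge of the dumbbell.

These signs are mixed at every vertex of the dumbbell. They therefore occur with probability at least $2^{-r^{\sigma+2}}$, independently in different selected balls. The Chernoff bound proves the lemma in this case, for small enough $c$.

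*Case 3: at least $J/2$ selected balls contain a ball of radius $r$ that is a tree.* Choose one such tree in each of them, and let $R$ be the set of their centers. The trees are disjoint and the roots are light.

We claim that if no edge of $F$ touches the tree $T$ around a root $v$, then $W$ contains at least $r$ vertices of $T$.

Consider the graph on $W$ formed by the edges outside $F$ that have an active half. Let $Z$ be the component of $v$ in this graph, and let $z$ be its number of vertices. Suppose that $Z$ lies inside $T$. Then $Z$ is a tree and $v$ is its only root.

Each of the other $z-1$ vertices of $Z$ joined $W$ through its own edge of $Z$. These account for all edges of $Z$. Each such edge has an entry as one half, so $Z$ carries only $z-1$ active half-edges. But every vertex of $Z$ has an active half-edge, and its edge lies in $Z$ because $F$ does not touch $T$. This is a contradiction.

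So $Z$ contains a path from $v$ that leaves $T$. Such a path has at least $r$ vertices in $T$, which proves the claim.

An edge of $F$ touches at most two of the trees. If $|F|\le|R|/8$, we may thus apply Lemma 11 with $w=\frac34r|R|$. Since $\prod_{v\in R}d_v\le r^{|R|}\le e^{\gamma r|R|/2}$, we obtain
$$\Pr[\text{some labeling violates no edge outside }F]\le(4/3)^{2|F|}e^{-\gamma r|R|/4}.\tag{2}$$

We finish Cases 1 and 3 together. In Case 3 we have $|R|\ge M/(4r^{2\sigma+2})$. So by (1) and (2) there is an absolute constant $c_1>0$ such that, in either case, the probability is at most $(4/3)^{2|F|}e^{-c_1M}$ whenever $|F|\le c_1M$.

Let $c\le\min(c_1,1/2)$, and sum over all $F$ of size $\lfloor cM\rfloor$. The probability that some labeling violates at most $cM$ edges is at most
$$\exp\big(M\,(g(c)+2c\ln(4/3)-c_1)\big).$$
For a sufficiently small absolute constant $c$, this is at most $e^{-cM}$. ∎

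**Theorem 13.** *There is an absolute constant $\rho$ and a polynomial-time algorithm with the following property. For $k=\tau=2$, every $s$ and every graph $H$, its output has ratio $\rho$ with probability at least $1-1/n$.*

*Proof.* For $s\le2$ use Theorem 3. For $s=3$, run Algorithm 3 with $\theta=\max(M_0,\,2c^{-1}\ln n)$. By Section 3.1 this takes polynomial time.

Condition on the core. Its components of excess at most $\theta$ are solved exactly. A component of excess $b>\theta$ gives a connected random kernel with at least $b+1$ edges. By Lemma 12, its optimum is at least $c(b+1)$ except with probability $e^{-c\theta}\le n^{-2}$. By Lemma 1, the output then has ratio $1+1/c$ on this component. A union bound over at most $n$ components completes the proof. ∎

**Remark 14.** The constants in Theorems 7, 9 and 13 are large, and we have not optimized them. Two ranges of $s$ are not settled here.

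For $s>(\tau-1)\tau^{k-1}$ and $(k,\tau)\ne(2,2)$, we have only the dense bound of Lemma 8. Some restriction on $s$ is to be expected. The case $\tau=2$, $s=2^k-1$ is random $k$-SAT, where a bounded ratio at every density would find satisfying assignments throughout the satisfiable phase. For large $k$, low-degree polynomial algorithms are known to fail at this task [4].

For $\tau\ge4$, the range of Theorem 7 is smaller than that of Theorem 9. We conjecture that a bounded ratio is achievable on arbitrary hypergraphs for all $s\le(\tau-1)\tau^{k-1}$. Theorem 7 proves this for $\tau=2$ and $\tau=3$.
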